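# Nearly Linear Closure Bounds for Private Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the classes $\mathcal H_1,\dots,\mathcal H_k$ can be learned to constant accuracy, with approximate differential privacy, from $m_1,\dots,m_k$ examples. We prove that for every aggregation rule $G$, the composed class $G(\mathcal H_1,\dots,\mathcal H_k)$ can be learned with error $\alpha$ and privacy parameter $\varepsilon$ from $\tilde O\big(\sum_i m_i/(\alpha\varepsilon)\big)$ examples, with no loss in $\delta$. This is optimal up to logarithmic factors. It removes the $\mathrm{poly}(k)$ overhead from the closure theorem of Alon, Beimel, Moran and Stemmer and from its recent improvement by Karni and Tsfadia, and it answers a question of Ghazi, Golowich, Kumar and Manurangsi. The main tool is a relabeling procedure whose overhead is logarithmic in the number of labels.

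For online learning, we show that the largest Littlestone dimension of a $k$-wise composition of classes of Littlestone dimension $d$ is $(1+o(1))kd\log_2 k$.

## 1 Introduction

This paper asks how the cost of learning grows when several hypothesis classes are combined. For $G:\{0,1\}^k\to\{0,1\}$ and $\mathcal H_1,\dots,\mathcal H_k\subseteq\{0,1\}^X$, the composed class is
$$G(\mathcal H_1,\dots,\mathcal H_k)=\{x\mapsto G(h_1(x),\dots,h_k(x)) : h_i\in\mathcal H_i\}.$$

**Closure for Differentially Private Learning.** Consider a bank that can privately learn each of $k$ kinds of fraud, given transactions labeled for that kind. Its records, however, say only whether a transaction was fraudulent. The bank must therefore learn a disjunction of $k$ rules without seeing the labels of any one of them. Without privacy, the sample complexity of such a task is at most the sum of the $k$ individual complexities, up to a logarithmic factor [Dud78].

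**Question 1.1.** Does the same hold under differential privacy?

Alon, Beimel, Moran and Stemmer [ABMS20] turned private learners for the $\mathcal H_i$ into a private learner for the composed class, with an overhead polynomial in $k$. Ghazi, Golowich, Kumar and Manurangsi [GGKM21] asked whether a nearly linear dependence on $k$ is possible. Karni and Tsfadia [KT26] lowered the degree of the polynomial for proper learners. Their bound can still grow as $k^{2.5}$.

Nearly linear bounds are known in special cases. For pure privacy they follow from the representation dimension [BNS19]. Dharangutte and Sanyal [DS26a] and Yu, Deng and Liu [YDL26] treat products, in which each component governs a known block of the domain and so its labels are visible. Finally, Moran and Yan [MY26] learn any class privately from a number of examples nearly linear in its Littlestone dimension. This gives $\tilde O(kd)$ for components of Littlestone dimension $d$. But $d$ can be far larger than the private sample complexity: for thresholds, the latter is about $\log^* d$ [CLNSS23].

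**Closure for Online Learning.** The optimal mistake bound of a class is its Littlestone dimension [Lit88]. For components of dimension at most $d$, the paper [ABMS20] bounds the dimension of the composed class by $\tilde O(2^{2k}k^2d)$. The bound $O(kd\log k)$ appears in [GGKM21] and, in terms of mistake bounds, in earlier work of Auer and Long [AL99]. Geneson and Tang [GT24] sharpened its constant and proved a lower bound that matches up to a constant factor.

**Question 1.2.** What is the correct leading constant?

**Organization.** Section 2 states the results and outlines the proofs, and Section 3 collects background. Section 4 answers Question 1.2. Sections 5–7 answer Question 1.1 and do not depend on Section 4.

## 2 Main Results and Techniques

**Theorem 2.1 (A Nearly Linear Closure Theorem for Private Learning).** *Let $G:\{0,1\}^k\to\{0,1\}$ and $\delta\in[0,1)$. Suppose that each $\mathcal H_i$ has a $(1,\delta)$-differentially private, $(\frac18,\frac18)$-accurate learner, proper or improper, with sample complexity $m_i\ge1$. Put $M=\sum_i m_i$. Then for all $\alpha,\beta\in(0,\frac12]$ and $\varepsilon\in(0,1]$, the class $G(\mathcal H_1,\dots,\mathcal H_k)$ has an $(\varepsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate learner with sample complexity*
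$$O\left(\frac{M}{\alpha\varepsilon}\cdot\log^9\frac M\alpha\cdot\log\frac1\beta\right).$$

The factor $M/(\alpha\varepsilon)$ cannot be improved (Proposition 7.5).

To compare with earlier work, let $m_i(\tau)$ be the sample complexity of the $i$th learner at error $\tau$. Let $v$ bound the VC dimensions of the components and of the composed class. The table fixes $\varepsilon$ and omits logarithms. Its last column also fixes $\alpha$ and takes $m_i(\tau)\approx m/\tau$ and $v\approx kd$, where $d=O(m)$ is the VC dimension of a component.

| | General bound | Equal components |
|---|---|---|
| [ABMS20] | $k^3v/\alpha^2+\sum_i m_i(\alpha/k)$ | $k^4d+k^2m$ |
| [KT26], proper learners | $k^{1.5}v/\alpha+\sqrt k\,\max_i m_i(\alpha/80k)$ | $k^{2.5}d+k^{1.5}m$ |
| Theorem 2.1 | $\sum_i m_i(1/8)/\alpha$ | $km$ |

For example, take any fixed function of $k$ thresholds, each with respect to its own ordering of a finite domain $X$. With the threshold learner of [CLNSS23], Theorem 2.1 gives sample complexity $\tilde O(k\log^*|X|/(\alpha\varepsilon))$, suppressing logarithms of $1/\beta$ and $1/\delta$ as well.

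Like the two earlier transformations, ours is not computationally efficient. Unlike them, it may be improper even when the component learners are proper. We do not know whether a nearly linear bound holds for proper learning.

**Theorem 2.2 (A Sharp Closure Bound for the Littlestone Dimension).** *For all $k,d\ge1$ there are classes with $\mathrm{Ldim}(\mathcal H_i)\le d$ and*
$$\mathrm{Ldim}(\mathcal H_1\vee\dots\vee\mathcal H_k)\ge kd(\log_2k-3).$$
*Consequently, the maximum of $\mathrm{Ldim}(G(\mathcal H_1,\dots,\mathcal H_k))$ over all $G$ and all classes of Littlestone dimension at most $d$ is $(1+o(1))kd\log_2k$ as $k\to\infty$, uniformly in $d$.*

Only the lower bound in Theorem 2.2 is new.

### 2.1 Technical Overview

#### 2.1.1 Learning All Components Together

The algorithms of [ABMS20, KT26] fix one component at a time. Each of their $k$ steps must therefore have error about $\alpha/k$, and each step costs either fresh data or privacy.

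We improve all components together, in polylogarithmically many rounds of boosting [FS97] with a logistic potential of the kind studied in [CSS02]. In a round, each example is sent to at most one component learner, along with a proposed label. A component that receives many examples makes progress on them. The components that receive too few account for only $O(M)$ examples in total. Avoiding composition by limiting the use of each record is an idea that also appears in [SS21, CLNSS23].

#### 2.1.2 Relabeling with Many Labels

The destinations and labels must approximately agree with a single tuple $(g_1,\dots,g_k)$ that explains the data. The natural tool is the relabeling procedure of Beimel, Nissim and Stemmer [BNS15], which runs the exponential mechanism [MT07] on the patterns that a class induces on the sample. Its privacy analysis uses the fact that a binary pattern has at most two extensions to a new point. Our labels take $2k+1$ values. The same analysis then gives a likelihood ratio polynomial in $k$, and correcting this by subsampling brings back a polynomial overhead.

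We instead build candidate tuples from a separate sample $U$, as is done with public data in [ABM19]. Every subset of $U$ gives a weight function on labelings of the remaining data. To protect $U$, we take the pointwise minimum of these functions, charging a factor $e$ for each deleted point. This resembles the Lipschitz extensions of [BBDS13, KNRS13], and a minimum of weights over subsamples also underlies the learner of [DS26b].

Two facts make the construction work. First, a sum of minima is at most the minimum of the sums. Hence the total weight of the extensions of a labeling does not grow with the number of labels. Second, a wrong prediction costs only a factor polynomial in $k$ and the sample size. So if $U$ is logarithmically larger than the sample being labeled, the charge for deleting points covers the damage that the deletions cause.

## 3 Preliminaries

Logarithms are natural unless a base is given. Classes are nonempty. We take $X$ to be countable in order to set measurability aside; no bound depends on $|X|$.

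**Littlestone Dimension.** Consider a complete binary tree with a point of $X$ at each internal node and the labels $0,1$ on its two outgoing edges. The class $\mathcal H$ shatters the tree if every root-to-leaf path agrees with some $h\in\mathcal H$. The largest depth of a shattered tree is $\mathrm{Ldim}(\mathcal H)$.

**Private Learning.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* [DMNS06], or simply $(\varepsilon,\delta)$-private, if
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all inputs $S,S'$ that differ in one entry. It is an $(\alpha,\beta)$-*accurate learner* for $\mathcal H$ if, on i.i.d. examples from any distribution labeled by a member of $\mathcal H$, its output has error at most $\alpha$ with probability at least $1-\beta$. We use three standard facts.

* **Group privacy.** If $\mathcal A$ is $(1,\delta)$-private and $S,S'$ differ in at most $K$ entries, then $\Pr[\mathcal A(S)\in E]\le e^K(\Pr[\mathcal A(S')\in E]+\delta)$.
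* **Disjoint blocks.** Running $(\varepsilon,\delta)$-private algorithms on fixed disjoint blocks of the input is $(\varepsilon,\delta)$-private, even if each algorithm depends on earlier outputs.
* **Subsampling** [BBG18]. Running an $(\varepsilon,\delta)$-private algorithm on a uniformly random $q$ fraction of the input, drawn without replacement, is $(\ln(1+q(e^\varepsilon-1)),q\delta)$-private.

**Counting Patterns.** For a class $\mathcal F$ of functions on $X$, let $\Pi_{\mathcal F}(s)$ be the largest number of restrictions of $\mathcal F$ to $s$ points.

An $(\frac18,\frac18)$-accurate learner has expected error at most $\frac14$. If it uses $m$ examples, its expected error on $d$ equally likely shattered points with random labels is at least $\frac12(1-m/d)$. Thus the classes in Theorem 2.1 satisfy $\mathrm{VC}(\mathcal H_i)\le2m_i$, and the Sauer–Shelah–Perles Lemma [Sau72] gives
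$$\Pi_{\mathcal H_i}(s)\le(s+1)^{2m_i}.\tag{1}$$

**A Maximal Inequality.** Let $I$ be finite, and suppose that $\mathbb E e^{\xi_a}\le1$ for every $a\in I$. Bounding a maximum by a sum and applying Jensen's inequality gives
$$\mathbb E\,e^{\max_a\xi_a}\le|I|\qquad\text{and}\qquad\mathbb E\max_a\xi_a\le\ln|I|.\tag{2}$$

## 4 Closure of Littlestone Classes

**Proof of Theorem 2.2.** Let $X=[d]\times\{0,\dots,k\}^k$. The class $\mathcal H_i$ contains, for each $a^i\in[k]^d$, the function $(r,x)\mapsto\mathbf 1[x_i=a^i_r]$. An online learner can predict $0$ on points with first entry $r$ until it errs, and that mistake reveals $a_r^i$. Hence $\mathrm{Ldim}(\mathcal H_i)\le d$.

We describe a shattered tree as an adaptive sequence of points. For each $r\in[d]$ in turn, run phases $j=k,k-1,\dots,1$. At the start of phase $j$, the value $a^i_r$ is unassigned for exactly $j$ indices $i$. Let $b=\lfloor\log_2j\rfloor$, and give $2^b$ of these indices distinct words $w^i\in\{0,1\}^b$. Present the points $(r,x^1),\dots,(r,x^b)$, where $x^s_i=j$ if $i$ has a word in this phase and $w^i_s=1$, and $x^s_i=0$ otherwise. Whatever labels are chosen, they spell some word $w^i$. Set $a^i_r=j$ for that index.

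On the points of this phase, the $i$th hypothesis gives exactly the chosen labels. Every other hypothesis vanishes on them, since its parameter is the number of a different phase. So the disjunction shatters a tree of depth
$$d\sum_{j=1}^k\lfloor\log_2j\rfloor\ge d(\log_2k!-k)\ge kd(\log_2k-3).$$

For the upper bound, the proof of [GGKM21, Proposition 2.3] shows that if the composed class has dimension $D\ge d$, then $2^D\le(eD/d)^{kd}$. With $u=D/(kd)$ this reads $2^u\le eku$. Hence $u\le(1+o(1))\log_2k$. ∎

## 5 Private Relabeling with Many Labels

Let $\mathcal F$ be a class of functions from $X$ to a finite set, and fix a well-ordering of $\mathcal F$. Let $\Sigma$ be a finite alphabet with a special symbol $\bot$. For each $g\in\mathcal F$ and each example $z=(x,y)$, we are given a *loss* $\ell(g,z)\in[0,1]$ and a *label distribution* $P(\cdot\mid g,z)$ on $\Sigma$. Both depend on $g$ only through $g(x)$. We assume that for some integer $L\ge1$,
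$$P(\bot\mid g,z)\ge\tfrac12\qquad\text{and}\qquad P(s\mid g,z)\ge e^{1-L}\quad\text{for all }s\in\Sigma.\tag{3}$$
For a sample $T=(z_1,\dots,z_n)$, a labeling $\sigma\in\Sigma^n$ and a distribution $\mathcal D$ on examples, write
$$\ell_T(g)=\sum_j\ell(g,z_j),\qquad \ell_{\mathcal D}(g)=\mathbb E_{z\sim\mathcal D}\,\ell(g,z),\qquad P_g(\sigma)=\prod_jP(\sigma_j\mid g,z_j).$$

> **Algorithm $\mathcal A_{\rm MultiRelabel}$**
>
> **Input:** a sample $T$ of size $n$ and a sample $U$ of size $N=7Ln$.
>
> 1. For each $V\subseteq[N]$, consider the patterns of $\mathcal F$ on the points of $U$ indexed by $V$. Let $C_V$ contain the first member of $\mathcal F$ with each pattern.
> 2. For $\sigma\in\Sigma^n$, define
> $$W_V(\sigma)=\sum_{g\in C_V}e^{-\ell_T(g)}P_g(\sigma),\qquad W(\sigma)=\min_{V\subseteq[N]}e^{N-|V|}\,W_V(\sigma).$$
> 3. Output $\sigma$ with probability $W(\sigma)/Z$, where $Z=\sum_{\sigma'}W(\sigma')$.

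A function that comes first for its pattern on $V$ also comes first for its pattern on any superset of $V$. So $C_V$ and $W_V$ are increasing in $V$. Write $C=C_{[N]}$.

As in [BNS15], the labeling is never released. It is passed to a private algorithm.

**Lemma 5.1.** *Let $\mathcal B$ be $(\varepsilon_0,\delta_0)$-private. Running $\mathcal A_{\rm MultiRelabel}$ and then applying $\mathcal B$ to $((z_j,\sigma_j))_{j\le n}$ is $(\varepsilon_0+4,\delta_0)$-private with respect to $(T,U)$.*

*Proof.* Suppose first that two inputs differ in the $j$th entry of $U$. The function
$$W^-(\sigma)=\min_{V\subseteq[N]\setminus\{j\}}e^{N-1-|V|}W_V(\sigma)$$
is the same for both. Restricting the minimum that defines $W$ to sets $V\not\ni j$ gives exactly $eW^-$. For $V\ni j$, monotonicity gives $e^{N-|V|}W_V\ge e^{N-|V|}W_{V\setminus\{j\}}\ge W^-$. Thus $W^-\le W\le eW^-$ on both inputs. The two laws of $\sigma$ are therefore within a factor $e^2$ of each other, and so are the laws of the output.

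Now suppose that the inputs differ in $z_j$. Write $\sigma=(\tau,s)$, where $s=\sigma_j$. Define $W_V^\circ(\tau)$ and $W^\circ(\tau)$ as in Step 2, with $z_j$ omitted from $T$. These are the same for both inputs. Since $\ell\ge0$,
$$\sum_sW(\tau,s)\le\min_Ve^{N-|V|}\sum_sW_V(\tau,s)\le W^\circ(\tau).$$
By (3) and $\ell\le1$, we have $W_V(\tau,\bot)\ge W_V^\circ(\tau)/(2e)$ for every $V$. Hence
$$\sum_sW(\tau,s)\ge W(\tau,\bot)\ge W^\circ(\tau)/(2e).$$
So the two laws of $\tau$ are within a factor $(2e)^2<e^4$ of each other.

Given $\tau$, the inputs of $\mathcal B$ in the two executions can differ only in entry $j$. Writing $\Pr$ and $\Pr'$ for the two executions, every event $E$ satisfies
$$\Pr[E]\le\sum_\tau\Pr[\tau]\big(e^{\varepsilon_0}\Pr{}'[E\mid\tau]+\delta_0\big)\le e^{\varepsilon_0+4}\Pr{}'[E]+\delta_0.\qquad∎$$

For the utility analysis we attach to $\sigma$ a random *witness* $g\in C$. Given $(T,U,\sigma)$, it is drawn with probability $e^{-\ell_T(g)}P_g(\sigma)/W_{[N]}(\sigma)$. The algorithm does not use it. The next lemma says that the witness has small loss and that $\sigma$ behaves like a draw from $P_g$.

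**Lemma 5.2.** *Let $T$ and $U$ consist of i.i.d. examples from $\mathcal D$. Let $\xi(T,g,\sigma)$ be a bounded function with $\sum_\sigma P_g(\sigma)e^{\xi(T,g,\sigma)}\le1$ for all $T$ and $g$. Then for every $h\in\mathcal F$, the output $\sigma$ and its witness $g$ satisfy*
$$\mathbb E\big[\ell_T(g)+\xi(T,g,\sigma)\big]\le n\,\ell_{\mathcal D}(h)+(L+1)\ln\Pi_{\mathcal F}(n+N).$$

*Proof.* Put $\Pi=\Pi_{\mathcal F}(n+N)$, and fix $T$ and $U$ for now. Since $W\le W_{[N]}$, the pair $(g,\sigma)$ has probability at most $e^{-\ell_T(g)}P_g(\sigma)/Z$. Therefore $\mathbb E[e^{\ell_T(g)+\xi}\mid T,U]\le|C|/Z$, and by Jensen's inequality
$$\mathbb E[\ell_T(g)+\xi\mid T,U]\le\ln\Pi-\ln Z.\tag{4}$$

We next bound $Z$ from below. Let $d_T(h')$ and $d_U(h')$ count the entries of $T$ and of $U$ on which $h'$ differs from $h$. Set
$$\Delta=\max_{h'\in\mathcal F}\big(d_T(h')-d_U(h')/L\big).$$
Given $V$, let $h_V\in C_V$ have the same pattern as $h$ on $V$. Then $d_U(h_V)\le N-|V|$. Each factor $e^{-\ell(\cdot,z_j)}P(\sigma_j\mid\cdot,z_j)$ lies in $[e^{-L},1]$, and it is the same for $h_V$ and $h$ when they agree at $x_j$. Hence
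$$e^{N-|V|}W_V(\sigma)\ge e^{d_U(h_V)-Ld_T(h_V)}e^{-\ell_T(h)}P_h(\sigma)\ge e^{-L\Delta-\ell_T(h)}P_h(\sigma).$$
Minimizing over $V$ and summing over $\sigma$ gives $-\ln Z\le\ell_T(h)+L\Delta$. By (4), it remains to show that $\mathbb E\Delta\le\ln\Pi$.

Generate the data as $n$ rows of $7L+1$ i.i.d. examples. From each row, place a uniformly random entry in $T$ and the others in $U$. Condition on the rows, and fix $h'$. A row on which $h'$ and $h$ differ $c$ times contributes to $\mathbb E\,e^{d_T(h')-d_U(h')/L}$ the factor
$$e^{-c/L}\Big(1+\frac{c\,(e^{1+1/L}-1)}{7L+1}\Big)\le e^{-c/L}\Big(1+\frac cL\Big)\le1,$$
where we used $e^2-1<7$. The choices in different rows are independent, and $\mathcal F$ has at most $\Pi$ patterns on the rows. So (2) gives $\mathbb E\Delta\le\ln\Pi$. ∎

## 6 Private Weak Learning of the Components

From here on we write binary labels as $\pm1$. Let $\mathcal A_1,\dots,\mathcal A_k$ be the learners of Theorem 2.1, and set
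$$\mathcal F=\mathcal H_1\times\dots\times\mathcal H_k,\qquad\Sigma=\{\bot\}\cup([k]\times\{\pm1\}).$$
We view $g\in\mathcal F$ as a function from $X$ to $\{\pm1\}^k$. The symbol $(i,s)$ sends a point to component $i$ with label $s$. These labels need not be realizable, so we first correct them by the binary relabeling of [BNS15]. Fix an arbitrary point $x_0\in X$.

> **Algorithm $\mathcal A_{\rm Weak}$**
>
> **Input:** $(x_1,\sigma_1),\dots,(x_n,\sigma_n)\in X\times\Sigma$.
>
> Independently for each $i\in[k]$:
> 1. Form the multiset $S_i=\{(x_j,s):\sigma_j=(i,s)\}$. Let the multiset $X_i$ consist of its points and $m_i$ copies of $x_0$.
> 2. Choose a pattern $\pi_i$ of $\mathcal H_i$ on $X_i$ with probability proportional to $e^{-\mathrm{mis}(\pi_i)}$, where $\mathrm{mis}$ counts mistakes on $S_i$.
> 3. Draw $m_i$ independent uniform points from $X_i$ and label them by $\pi_i$. Run $\mathcal A_i$ on them with fresh coins $r_i$, obtaining $f_i$.
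>
> **Output:** $f=(f_1,\dots,f_k)$.

**Lemma 6.1.** *$\mathcal A_{\rm Weak}$ is $(8,e^7\delta)$-private.*

*Proof.* We first compare the run for component $i$ on $S_i$ with the run on $S_i$ plus one example $(x,s)$. Denote them by $\Pr$ and $\Pr'$. A pattern $\pi$ on $X_i$ has one or two extensions to $x$, and their total weight is between $e^{-1}$ and $2$ times the weight of $\pi$. So the two laws of the pattern on $X_i$ are within a factor $2e<e^2$ of each other.

Fix $\pi$ and an extension $\pi'$. The sample in Step 3 of the second run can be generated from that of the first: replace each entry by $(x,\pi'(x))$, independently, with probability $1/(|X_i|+1)\le1/(m_i+1)$. The number $K$ of replacements is independent of the first sample. It satisfies $\mathbb Ee^K\le e^{e-1}<e^2$ and $\Pr[K=0]\ge e^{-1}$. Using group privacy for the upper bound,
$$e^{-1}\Pr[E\mid\pi]\le\Pr{}'[E\mid\pi']\le e^2\Pr[E\mid\pi]+e^2\delta.$$
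After averaging over patterns, the privacy inequality holds in both directions with parameters $(4,e^2\delta)$.

Changing one input entry deletes at most one example from one multiset and adds at most one example to one multiset. Two applications of the comparison give parameters $(8,(e^6+e^2)\delta)$. ∎

To state the utility guarantee, define $\phi(g,f,x,\bot)=0$ and
$$\phi\big(g,f,x,(i,s)\big)=\mathbf 1[f_i(x)\ne g_i(x)]-\tfrac14-2\cdot\mathbf 1[s\ne g_i(x)].$$

**Lemma 6.2.** *For every input and every $g\in\mathcal F$,*
$$\mathbb E\sum_j\phi(g,f,x_j,\sigma_j)\le3M\ln(n+2).$$

*Proof.* Let $\nu_i$ be the number of mistakes of $g_i$ on $S_i$. By (1), Step 2 chooses among at most $(n+2)^{2m_i}$ patterns, and its normalizing sum is at least $e^{-\nu_i}$. Thus $\mathbb Ee^{\mathrm{mis}(\pi_i)}\le(n+2)^{2m_i}e^{\nu_i}$, and so
$$\mathbb E\,\mathrm{mis}(\pi_i)\le\nu_i+2m_i\ln(n+2).$$
Given $\pi_i$, the learner $\mathcal A_i$ receives an i.i.d. realizable sample. Hence $f_i$ differs from $\pi_i$ on at most $(|S_i|+m_i)/4$ entries of $X_i$ in expectation. By the triangle inequality, the expected number of entries of $S_i$ on which $f_i\ne g_i$ is at most
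$$|S_i|/4+2\nu_i+m_i/4+2m_i\ln(n+2).$$
Subtract $|S_i|/4+2\nu_i$ and sum over $i$. ∎

The $f_i$ may be arbitrary functions. We will control their generalization by sample compression [LW86], using the following description of the output.

**Observation 6.3.** *Let $I=(\{0,\dots,n\}\times\{\pm1\})^M$. Each $a\in I$ specifies a point among $x_0,\dots,x_n$, and a label, for each of the $M$ input slots of $\mathcal A_1,\dots,\mathcal A_k$. For fixed coins $r=(r_1,\dots,r_k)$, let $f^a$ be the resulting tuple of outputs. Then $f^a$ does not depend on $\sigma$, and it depends on $x_1,\dots,x_n$ only through the at most $M$ positions named by $a$. The output of $\mathcal A_{\rm Weak}$ always equals some $f^a$.*

## 7 Closure of Private Learning

Let $n\ge\max\{M,3\}$ be a parameter, and note that $k\le n$. Set
$$B=\ln(kn),\qquad\Lambda=5\ln n,\qquad L=\lceil\ln(8kn)\rceil+1,$$
$$R=\lceil48\Lambda\ln n\rceil,\qquad\lambda_t=\Big(1-\frac1{48\Lambda}\Big)^{R-t}\quad(0\le t\le R).$$
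Thus $\lambda_0\le1/n$ and $\lambda_R=1$.

The learner maintains *votes* $v=(v_1,\dots,v_k)$, where $v_i:X\to[-B,B]$. For $g\in\mathcal F$ define
$$\psi_v(g,x)=\ln\Big(1+\sum_ie^{-g_i(x)v_i(x)}\Big),\qquad p_i(g,x)=e^{-g_i(x)v_i(x)-\psi_v(g,x)}.$$
The potential $\psi_v$ is small only if all $k$ votes agree with $g$ at $x$. We have $\sum_ip_i=1-e^{-\psi_v}\le1$ and $1+\psi_v\le1+\ln(1+n^3)\le\Lambda$.

At time $t$, with votes $v^t$, we use the loss and label distribution
$$\ell^t\big(g,(x,y)\big)=\frac{\mathbf 1[G(g(x))\ne y]+\lambda_t\psi_{v^t}(g,x)}{\Lambda},\tag{5}$$
$$P^t\big((i,s)\mid g,(x,y)\big)=\frac{p_i(g,x)}4\,\mathbf 1[s=g_i(x)]+\frac1{8kn}.\tag{6}$$
The remaining probability goes to $\bot$. The loss lies in $[0,1]$. The probabilities in (6) sum to at most $\frac14+\frac1{4n}$, so (3) holds.

> **Algorithm $\mathcal A_{\rm JointBoost}$**
>
> **Input:** $R(7L+1)n$ examples, split into disjoint blocks $(T_t,U_t)$ for $0\le t<R$, with $|T_t|=n$ and $|U_t|=7Ln$.
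>
> 1. Set $v^0=0$.
> 2. For $t=0,\dots,R-1$:
>    * Run $\mathcal A_{\rm MultiRelabel}$ on $(T_t,U_t)$ with $\ell^t$ and $P^t$, obtaining $\sigma$.
>    * Run $\mathcal A_{\rm Weak}$ on the points of $T_t$ labeled by $\sigma$, obtaining $f$.
>    * Let $v^{t+1}_i$ be $v^t_i+\ln(3/2)\,f_i$, clipped pointwise to $[-B,B]$.
> 3. Output $G(\operatorname{sign}v^R_1,\dots,\operatorname{sign}v^R_k)$, where $\operatorname{sign}0=1$.

**Lemma 7.1.** *$\mathcal A_{\rm JointBoost}$ is $(12,e^7\delta)$-private.*

*Proof.* For fixed $v^t$, Lemmas 5.1 and 6.1 show that the tuple $f$ of round $t$ is $(12,e^7\delta)$-private with respect to its block. The blocks are disjoint, and later rounds depend on this block only through $f$. ∎

We turn to accuracy, starting with a calculation at a single point. Fix a round $t$. For $g\in\mathcal F$, a tuple $f$ of binary functions and $x\in X$, put
$$\mu=\sum_ip_i(g,x),\qquad\rho=\sum_ip_i(g,x)\,\mathbf 1[f_i(x)\ne g_i(x)],\qquad b(g,f,x)=\tfrac15\big(\rho-\tfrac38\mu\big).$$

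**Claim 7.2.** *Let $\kappa=25\lambda_{t+1}/(6\Lambda)$, which lies in $(0,1]$. For all $g$, $f$ and $z=(x,y)$:*

1. *If the votes are updated using $f$, then $\ell^{t+1}(g,z)\le\ell^t(g,z)+\kappa\,b(g,f,x)+1/n$.*
2. *If $\omega\sim P^t(\cdot\mid g,z)$, then $\mathbb E\,e^{b(g,f,x)-\phi(g,f,x,\omega)}\le e^{3/n}$.*

*Proof.* Write $\psi$ and $\psi'$ for the potential before and after the update. Before clipping, the term $e^{-g_iv_i}$ is multiplied by $2/3$ if $f_i(x)=g_i(x)$, and by $3/2$ otherwise. So $e^\psi$ is multiplied by $1-(\mu-\rho)/3+\rho/2$. Clipping increases each term by at most $e^{-B}$, and so increases the potential by at most $ke^{-B}=1/n$. Therefore
$$\psi'\le\psi+\tfrac56\rho-\tfrac13\mu+\tfrac1n=\psi-\tfrac1{48}\mu+\tfrac{25}6b+\tfrac1n.$$
Also $\mu=1-e^{-\psi}\ge\psi/(1+\psi)\ge\psi/\Lambda$. Part 1 follows on multiplying by $\lambda_{t+1}/\Lambda$, because $\lambda_{t+1}(1-\frac1{48\Lambda})=\lambda_t$.

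For Part 2, treat the two summands of (6) separately, using $\phi\ge-9/4$ for the second:
$$\begin{aligned}\mathbb Ee^{-\phi}-1&\le\frac{(\mu-\rho)(e^{1/4}-1)+\rho(e^{-3/4}-1)}4+\frac{e^{9/4}-1}{4n}\\&\le\frac{0.3(\mu-\rho)-0.5\rho}4+\frac3n=-b+\frac3n.\end{aligned}$$
Now apply $1+u\le e^u$. ∎

The witness can change from round to round. We therefore track the best loss over all tuples,
$$J_t=\inf_{h\in\mathcal F}\ell^t_{\mathcal D}(h),$$
where $\mathcal D$ is the distribution of the examples. The next lemma shows that $J_t$ stays small while the weight $\lambda_t$ of the potential grows to $1$.

**Lemma 7.3.** *For $0\le t<R$,*
$$\mathbb E[J_{t+1}\mid v^t]\le\Big(1+\frac1R\Big)J_t+O\Big(\frac{RM\ln n}n\Big).$$

*Proof.* Condition on $v^t$ throughout, and write $T,U$ for the block of round $t$. Let $g$ be the witness of $\sigma$, drawn independently of the internal randomness of $\mathcal A_{\rm Weak}$. Put $\Pi=\Pi_{\mathcal F}((7L+1)n)$. By (1) and Observation 6.3, both $\ln\Pi$ and $\ln|I|$ are $O(M\ln n)$. Also $L=O(R)$.

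*The loss on the sample.* Fix the coins $r$, which are independent of $(T,U,\sigma,g)$, and define
$$\xi_0(T,g,\sigma)=\max_{a\in I}\sum_{j=1}^n\big(b(g,f^a,x_j)-\phi(g,f^a,x_j,\sigma_j)\big)-3-\ln|I|.$$
The coordinates of $\sigma$ are independent under $P_g$, and $f^a$ does not depend on $\sigma$. So Claim 7.2(2) and inequality (2) give $\sum_\sigma P_g(\sigma)e^{\xi_0}\le1$. Since $0<\kappa\le1$, Jensen's inequality gives the same bound for $\kappa\xi_0$. Lemma 5.2 now yields, for every $r$,
$$\mathbb E[\ell^t_T(g)+\kappa\xi_0\mid r]\le nJ_t+(L+1)\ln\Pi.\tag{7}$$

The actual output $f$ is one of the $f^a$. Summing Claim 7.2(1) over $T$ therefore gives
$$\ell^{t+1}_T(g)\le\ell^t_T(g)+\kappa\xi_0+\kappa\Big(\sum_j\phi(g,f,x_j,\sigma_j)+3+\ln|I|\Big)+1.$$
Take expectations over all the randomness, including $r$. Use (7) for the first two terms. For the sum, apply Lemma 6.2 conditionally on $(T,U,\sigma,g)$. We obtain
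$$\mathbb E\,\ell^{t+1}_T(g)\le nJ_t+O(LM\ln n).\tag{8}$$

*The loss on the distribution.* Condition on $U$ and $r$, which fixes $C$. For $a\in I$, let $\ell^{(a)}$ be the loss (5) at time $t+1$ that would result from updating with $f^a$. Fix $(h,a)\in C\times I$. Given the entries of $T$ named by $a$, the function $\ell^{(a)}$ is fixed, and at least $n-M$ other entries are still i.i.d. For $w\in[0,1]$, convexity gives
$$e^{-w/R}\le1-(1-e^{-1/R})w\le1-\frac w{R+1}.$$
Since losses are nonnegative, it follows that
$$\mathbb E\exp\Big(\frac{n-M}{R+1}\,\ell^{(a)}_{\mathcal D}(h)-\frac1R\,\ell^{(a)}_T(h)\Big)\le1.$$
Apply (2) over $C\times I$. The maximum is at least the value at the witness $g$ and the index of the actual output. After averaging over $U$ and $r$,
$$(n-M)\,\mathbb E\,\ell^{t+1}_{\mathcal D}(g)\le\Big(1+\frac1R\Big)\mathbb E\,\ell^{t+1}_T(g)+(R+1)\ln(\Pi|I|).$$
As $J_{t+1}\le\ell^{t+1}_{\mathcal D}(g)\le1$, the left side is at least $n\,\mathbb EJ_{t+1}-M$. Together with (8), this proves the lemma. ∎

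**Lemma 7.4.** *If $\mathcal D$ is labeled by a member of $G(\mathcal H_1,\dots,\mathcal H_k)$, then $\mathcal A_{\rm JointBoost}$ has expected error $O(M\ln^6n/n)$.*

*Proof.* The target tuple shows that $J_0\le\lambda_0\le1/n$. Iterating Lemma 7.3 and using $(1+1/R)^R\le e$ gives $\mathbb EJ_R=O(R^2M\ln n/n)$.

Take any $h\in\mathcal F$, and suppose that the output errs on $(x,y)$. Then either $G(h(x))\ne y$, or $h_i(x)v^R_i(x)\le0$ for some $i$. In the second case $\psi_{v^R}(h,x)\ge\ln2$. Since $\lambda_R=1$, in both cases $2\Lambda\,\ell^R(h,(x,y))\ge1$. So the error of the output is at most $2\Lambda J_R$. The lemma follows because $\Lambda=O(\ln n)$ and $R=O(\ln^2n)$. ∎

**Proof of Theorem 2.1.** By Lemma 7.4, some $n=O\big(\frac M\alpha\ln^6\frac M\alpha\big)$ makes the expected error at most $\alpha/8$. One run then uses
$$R(7L+1)n=O\Big(\frac M\alpha\ln^9\frac M\alpha\Big)$$
examples, and has error at most $\alpha/4$ with probability at least $1/2$.

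Perform $\lceil\log_2(2/\beta)\rceil$ runs on disjoint data. With probability at least $1-\beta/2$, some output has error at most $\alpha/4$. Take $s=O(\ln(1/\beta)/\alpha)$ fresh examples, and select an output with probability proportional to $e^{-\text{(its mistakes on them)}}$.

Choose the constant in $s$ large enough. By Chernoff's bound, except with probability $\beta/4$, every output of error at most $\alpha/4$ makes at most $\alpha s/2$ mistakes, and every output of error above $\alpha$ makes at least $3\alpha s/4$. When both of these events occur, an output of error above $\alpha$ is selected with probability at most $\lceil\log_2(2/\beta)\rceil e^{-\alpha s/4}\le\beta/4$. So the learner is $(\alpha,\beta)$-accurate.

The selection step is $(2,0)$-private and uses its own block. By Lemma 7.1, the whole learner is $(12,e^7\delta)$-private. Finally, run it on a random subsample of an input that is $\lceil e^{12}/\varepsilon\rceil$ times larger. The subsample is still i.i.d., and the resulting algorithm is $(\varepsilon,\delta)$-private. ∎

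A standard coupling argument shows that only the logarithmic factors can be improved.

**Proposition 7.5.** *For all positive integers $d_1,\dots,d_k$ there are classes that satisfy the assumption of Theorem 2.1 with $m_i=O(d_i)$ and have the following property. For $\alpha\le\frac18$ and $\delta\le\varepsilon\le1$, every $(\varepsilon,\delta)$-private, $(\alpha,\frac18)$-accurate learner for $\mathcal H_1\vee\dots\vee\mathcal H_k$ uses at least $\sum_id_i/(96\alpha\varepsilon)$ examples.*

*Proof.* Let $D=\sum_id_i$. The domain consists of disjoint blocks of sizes $d_1,\dots,d_k$ and one further point. Let $\mathcal H_i$ contain the indicators of all subsets of block $i$. The exponential mechanism learns it with pure privacy from $O(\log|\mathcal H_i|)=O(d_i)$ examples [KLNRS11].

Give each of the $D$ block points mass $p=8\alpha/D$, put the remaining mass on the further point, and label the block points uniformly at random. An $(\alpha,\frac18)$-accurate learner errs on at most a quarter of the block points in expectation.

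Suppose that it uses $n$ examples. Changing one example changes its output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. So flipping the target at one block point changes that law by at most $3\varepsilon np$. If $3\varepsilon np\le\frac14$, the learner errs on each block point with probability at least $\frac38$, a contradiction. Hence $n>D/(96\alpha\varepsilon)$. ∎

## References

[ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.

[ABMS20] N. Alon, A. Beimel, S. Moran, U. Stemmer. Closure properties for private classification and online prediction. COLT 2020. arXiv:2003.04509.

[AL99] P. Auer, P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning* 36, 1999.

[BBDS13] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

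[BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[BNS15] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.

[BNS19] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR* 20, 2019.

[CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[CSS02] M. Collins, R. E. Schapire, Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48, 2002.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DS26a] P. Dharangutte, A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.

[DS26b] P. Dharangutte, A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.

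[Dud78] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability* 6, 1978.

[FS97] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55, 1997.

[GGKM21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. ALT 2021. arXiv:2007.03668.

[GT24] J. Geneson, L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794.

[KLNRS11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Computing* 40, 2011.

[KNRS13] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[KT26] D. Karni, E. Tsfadia. Private component-by-component learning. arXiv:2610.05102.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

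[LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

[Sau72] N. Sauer. On the density of families of sets. *J. Combinatorial Theory A* 13, 1972.

[SS21] M. Sadigurschi, U. Stemmer. On the sample complexity of privately learning axis-aligned rectangles. NeurIPS 2021.

[YDL26] H. Yu, B. Deng, X. Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
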